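# The Exact Anti-Windup Window for Saddle-Point PID

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddle-point PID (SPPID) dynamics solve constrained optimization problems by feedback on the Lagrange multipliers, with an anti-windup loop for the inequalities. That loop has a parameter of its own, the tracking time $T_t$, which SPPID ties to the integral time $T_i$. We determine which tracking times guarantee convergence when the inequality controllers also have a derivative time $T_d>0$. A ratio $T_d:T_i:T_t$ solves all convex programs satisfying standard assumptions, whatever gain and time scale each constraint is given, if and only if

$$T_i\ge 4T_d\qquad\text{and}\qquad \frac{T_iT_d}{T_i-T_d}\le T_t\le \frac{T_i+\sqrt{T_i^2-4T_iT_d}}{2}.$$

For every other ratio, some strongly convex, bound-constrained problem has a trajectory that starts with zero integrator states and tends to a nonconstant periodic orbit. If all inequalities share one tuning with $T_i\ge4T_d$, the upper bound disappears and the lower bound remains exact. The Ziegler–Nichols ratio $T_i=4T_d$ is thus an exact threshold, and the textbook choice $T_t=\sqrt{T_iT_d}$ lies in the window whenever the window exists.

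## 1 Introduction

Consider the program

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

with $f$ and $g_1,\dots,g_m$ convex and $h$ affine. Centorrino, Hoteit, Balta and Lygeros [1] treat the gradient flow of its Lagrangian as a plant. They drive the equality multipliers by a PID controller and the inequality multipliers by an anti-windup PI controller. They prove that the resulting SPPID dynamics converge for all positive gains, and they leave derivative action on the inequalities open [1, Remark 1].

Their anti-windup loop is an instance of back-calculation, which feeds the saturation error into the integrator at a rate $1/T_t$. In [1], this tracking time is implicitly equal to $T_i$. In control practice it is a separate design parameter. It does not affect which primal–dual points are equilibria, and it plays no role while a multiplier stays positive. We ask:

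> *For which tracking times does anti-windup PID control of the multipliers solve every convex program?*

### Literature review

PID multiplier updates were proposed in [2], and PI updates were analyzed in [3]. Global convergence with inequality constraints is known for augmented primal–dual flows [4], passivity-based generalizations of the primal–dual flow [5], SPPID [1], and PI feedback of a Fischer–Burmeister residual [6]. Constraint velocities enter the flows of [7] through barrier functions. These works do not study the tracking time. Exact PID gain regions for unsaturated second-order plants appear in [8].

For back-calculation, the usual advice is $T_d<T_t<T_i$, with $T_t=\sqrt{T_iT_d}$ as a rule of thumb [9], [10]. Sufficient stability tests for a given linear plant are available [11]. We know of no earlier necessary and sufficient condition on $T_t$ for optimization dynamics.

Our proofs use several existing ideas. The slack variable in Section 3.2 is the realizable reference of Hanus et al. [12]. The energy estimates combine the velocity-based Lyapunov functions of [13] with the positivity argument behind Zames–Falb multipliers [14]. Constructing cycles by lifting to higher dimension and interpolating a convex function follows the discrete-time works [15], [16] and the interpolation method of [17].

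### Contributions

(i) We show that anti-windup PID is linear PID acting on the constraint plus a slack. The kernel generating the slack is convex exactly in the window above (Lemmas 3.2 and 3.3).

(ii) We prove global convergence when every inequality has a tuning in the window. The inequalities may be nonlinear, their tunings may differ, and all gains are arbitrary (Theorem 4.1).

(iii) We prove that the window is exact, endpoints included (Theorem 5.1).

(iv) For one shared tuning with $T_i\ge4T_d>0$, we prove that the exact condition is $1/T_t+1/T_i\le1/T_d$ (Theorem 5.2).

### Outline

Sections 2 and 3 set up the dynamics. Section 4 proves convergence, and Section 5 proves the converses. Section 6 applies the results to classical tuning rules, and Section 7 lists what remains open.

## 2 Mathematical Preliminaries

Norms are Euclidean unless indicated, and $\operatorname{ReLU}(u)=\max(u,0)$.

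### Convolutions

Let $F$ be a smooth kernel on $[0,\infty)$ that decays exponentially with its derivatives, and let $\hat F$ be its Laplace transform. For $\sigma$ defined on $[0,\infty)$ and $w$ periodic, put

$$(F*\sigma)(t)=\int_0^tF(r)\sigma(t-r)\,dr,\qquad (F\circledast w)(t)=\int_0^\infty F(r)w(t-r)\,dr.$$

Then $(F*\sigma)'=F(0)\sigma+F'*\sigma$, and the same rule holds for $\circledast$. The mean over a period is written $\langle\cdot\rangle$.

### Convex programs

Write $y=(h,g)$ for the residuals, $\eta=(\lambda,\mu)$ for the multipliers, and $L(x,\eta)=f(x)+\eta^\top y(x)$.

**Assumption 2.1 (Problem class).** The functions $f$ and $g_j$ are convex with locally Lipschitz gradients, and $h$ is affine with Jacobian $A$. Some point satisfies $h=0$ and $g<0$. The set of minimizers is nonempty and bounded.

The set $\mathcal K$ of KKT points is then nonempty, and each $(\bar x,\bar\eta)\in\mathcal K$ satisfies

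$$L(\bar x,\eta)\le L(\bar x,\bar\eta)\le L(x,\bar\eta)\qquad\text{whenever }\mu\ge0. \tag{2}$$

Moreover, every set $\{x: f(x)\le C_1,\ g_j(x)\le C_2,\ |h_j(x)|\le C_2\ \forall j\}$ is bounded. Indeed, all nonempty sets of this form have the same recession cone [18, §8], and the set of minimizers is one of them.

## 3 SPPID with a Free Tracking Time

### 3.1 The closed loop

We keep the plant and the equality controller of [1]:

$$\dot x=-\nabla_xL(x,\eta),\qquad \lambda=k_p^{\rm eq}h+k_d^{\rm eq}\dot h+\nu,\qquad\dot\nu=k_i^{\rm eq}h, \tag{3}$$

where $k_p^{\rm eq},k_i^{\rm eq}>0$ and $k_d^{\rm eq}\ge0$. Each inequality has its own back-calculation controller. With the index $j$ suppressed, it reads

$$u=k(g+T_d\dot g)+\xi,\qquad \mu=\operatorname{ReLU}(u),\qquad \dot\xi=\frac{k}{T_i}g+\frac{\mu-u}{T_t}. \tag{4}$$

We call $k>0$ the *gain* and $T=(T_d,T_i,T_t)$ the *tuning*, where $T_d\ge0$ and $T_i,T_t>0$. We also write

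$$(k_p,k_i,k_d)=(k,\ k/T_i,\ kT_d),\qquad b=1/T_t,\qquad\sigma=\mu-u.$$

Thus $\mu,\sigma\ge0$ and $\mu\sigma=0$. The controller of [1] is the case $T_d=0$, $T_t=T_i$.

**Lemma 3.1 (Well-posedness).** *Equations (3)–(4) define a locally Lipschitz vector field for $z=(x,\nu,\xi)$, and $\eta$ and $\sigma$ are locally Lipschitz functions of $z$. The values of $(x,\eta)$ at equilibria are exactly the KKT points.*

*Proof.* The velocity $v=\dot x$ must be a zero of

$$\mathcal G(v,z)=v+\nabla f+A^\top(\nu+k_p^{\rm eq}h+k_d^{\rm eq}Av)+\sum_j\nabla g_j\operatorname{ReLU}\big(\xi_j+k_{p,j}g_j+k_{d,j}\nabla g_j^\top v\big).$$

This map is locally Lipschitz and $1$-strongly monotone in $v$. Hence it has a unique zero $v(z)$, with

$$\|v(z)\|\le\|\mathcal G(0,z)\|,\qquad\|v(z)-v(z')\|\le\|\mathcal G(v(z),z')-\mathcal G(v(z),z)\|.$$

This proves the first claim. At an equilibrium, $\nabla_xL=0$, $h=0$ and $k_ig=-b\sigma$, which are the KKT conditions. Conversely, a KKT point gives an equilibrium with $\nu=\lambda$ and $\xi=\mu+k(T_t/T_i-1)g$. ∎

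We say that the closed loop *converges* if every solution exists for all $t\ge0$, is bounded, and satisfies $\operatorname{dist}((x,\eta),\mathcal K)\to0$.

Tuning rules typically prescribe the ratios of the three time constants and leave the gain and time scale to be chosen loop by loop. This motivates the following definition.

**Definition 3.1 (Universal tuning).** A tuning $T$ is *universal* if the closed loop converges for every program satisfying Assumption 2.1 and all equality gains, whenever inequality $j$ has gain $k_j$ and tuning $\ell_jT$, with $k_j,\ell_j>0$ arbitrary.

For $T_i\ge4T_d$, put

$$T_-=\frac{T_iT_d}{T_i-T_d},\qquad T_+=\frac{T_i+\sqrt{T_i^2-4T_iT_d}}2 .$$

A tuning is *in the window* if $T_i\ge4T_d$ and $T_-\le T_t\le T_+$. This property is invariant under $T\mapsto\ell T$.

### 3.2 Anti-windup as a slack variable

Define the constant $d$ and the *slack kernel* $F$ by

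$$d+\hat F(s)=\frac{s+b}{k_ds^2+k_ps+k_i},$$

where $d=0$ if $T_d>0$ and $d=1/k$ otherwise.

**Lemma 3.2 (Slack representation).** *Along a solution, let $\zeta=d\sigma+F*\sigma$, $e=g+\zeta$ and $\theta=\xi(0)+k_i\int_0^te$. Then*

$$\mu=k_d\dot e+k_pe+\theta,\qquad\dot\theta=k_ie. \tag{5}$$

*The signals $e$ and $k_d\dot e$ are locally Lipschitz, and $\dot\mu\sigma=\dot\mu\dot\sigma=0$ almost everywhere.*

*Proof.* The definition of $F$ gives $k_d\dot\zeta+k_p\zeta+k_i\int_0^t\zeta=\sigma+b\int_0^t\sigma$. Equation (4) gives

$$\mu=k_d\dot g+k_pg+\xi(0)+k_i\int_0^tg+\sigma+b\int_0^t\sigma.$$

Together they yield (5). Regularity follows from Lemma 3.1 and, when $k_d>0$, from $\dot\zeta=F(0)\sigma+F'*\sigma$. Finally, $\sigma$ vanishes on the open set $\{\mu>0\}$, and $\dot\mu=0$ almost everywhere on $\{\mu=0\}$. ∎

For $c>0$, say that a controller has *property* $(\mathrm P_c)$ if

$$F''\ge c^2F,\qquad F'+cF\le0,\qquad \zeta+c\int_0^t\zeta\ge0\ \text{ for every input }\sigma\ge0.$$

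**Lemma 3.3 (Shape of the slack kernel).**

*(i) $F$ is convex if and only if the tuning is in the window. In that case $0\le F\le-T_iF'$.*

*(ii) If $T_i\ge4T_d$ and $T_t>T_+$, then $(\mathrm P_c)$ holds for $c=1/T_+$. If also $T_d=0$, it holds for every $c\ge1/T_+$.*

*Proof.* **The case $T_d>0$.** Put $p=1/T_d$ and $q=1/(T_iT_d)$. After multiplying $F$ by $k_d$, we have

$$F''+pF'+qF=0,\qquad F(0)=1,\qquad F'(0)=b-p, \tag{6}$$

and therefore

$$F''(0)=p(p-b)-q=p\Big(\frac1{T_d}-\frac1{T_i}-\frac1{T_t}\Big). \tag{7}$$

If $T_i<4T_d$, then $F''$ is a nonzero damped sinusoid, so $F$ is not convex.

Otherwise $s^2+ps+q=(s+a_1)(s+a_2)$ with $a_2\ge a_1=1/T_+$. Let $G(r)=\int_0^re^{-a_1t}e^{-a_2(r-t)}dt$. Since $F'+a_2F=(b-a_1)e^{-a_1r}$, for every $j\ge0$ we get

$$F^{(j)}(r)=F^{(j)}(0)e^{-a_2r}+(-a_1)^j(b-a_1)G(r). \tag{8}$$

Here $G\ge0$, $G(0)=0$ and $e^{a_2r}G(r)\to\infty$. So $F''\ge0$ if and only if $F''(0)\ge0$ and $b\ge a_1$, that is, $T_-\le T_t\le T_+$. In that case $-F'(0)\ge1/T_i$ by (7), and $a_1\ge1/T_i$. Hence (8) gives $0\le F\le-T_iF'$.

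For (ii), we have $b<a_1=c$, so

$$F'+cF=(b-a_2)e^{-a_2r}\le0,\qquad F''-c^2F=p(a_2-b)e^{-a_2r}\ge0.$$

The map $\sigma\mapsto\zeta+c\int\zeta$ has transfer function $(1+b/s)/(k_d(s+a_2))$, so it preserves nonnegativity.

**The case $T_d=0$.** Here $T_-=0$, $T_+=T_i$ and $F(r)=k^{-1}(b-a)e^{-ar}$ with $a=1/T_i$. This gives (i), and also the first two inequalities of $(\mathrm P_c)$ when $b<a\le c$. For the third, the transfer function is $k^{-1}(1+b/s)\big(1+\frac{c-a}{s+a}\big)$. ∎

## 4 Convergence Analysis

The equality channels also satisfy (5), with $\lambda$ in place of $\mu$, if we set $e=h$, $\theta=\nu$ and $\sigma=\zeta=F=0$. Below, $\sum$ runs over all channels, with the index suppressed. For a reference point $(\bar x,\bar\eta)$, put $\tilde x=x-\bar x$, $\tilde\eta=\eta-\bar\eta$, $\tilde\theta=\theta-\bar\eta$, and

$$U=\frac12\|\dot x\|^2+\sum\Big(\frac{k_d}2\dot e^2+\frac{k_i}2e^2-\eta\,(F'*\sigma)\Big),\qquad V=\frac12\|\tilde x\|^2+\sum\Big(\frac{k_d}2e^2+\frac{\tilde\theta^2}{2k_i}\Big).$$

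**Lemma 4.1 (Energy balances).** *For any tunings, $U$ and $V$ are locally Lipschitz in time, and almost everywhere*

$$\dot U\le-\sum\big(k_p\dot e^2+\eta\,(F''*\sigma)\big), \tag{9}$$

$$\dot V\le\tilde x^\top\dot x+\tilde\eta^\top e,\qquad \tilde x^\top\dot x\le L(\bar x,\eta)-L(x,\eta). \tag{10}$$

*Proof.* Regularity follows from Lemmas 3.1 and 3.2. With $J_y$ the Jacobian of $y$, monotonicity of $\nabla_xL(\cdot,\eta(t'))$ gives

$$\big(\dot x(t')-\dot x(t)\big)^\top\big(x(t')-x(t)\big)\le-\big(\eta(t')-\eta(t)\big)^\top J_y(x(t))\big(x(t')-x(t)\big).$$

Divide by $(t'-t)^2$ and let $t'\to t$. Almost everywhere,

$$\frac{d}{dt}\frac12\|\dot x\|^2\le-\dot\eta^\top\dot y=\sum(-\dot\eta\dot e+\dot\eta\dot\zeta). \tag{11}$$

In each channel, Lemma 3.2 and $\eta\sigma=0$ give

$$\dot\eta\dot e=\frac d{dt}\Big(\frac{k_d}2\dot e^2+\frac{k_i}2e^2\Big)+k_p\dot e^2,\qquad \dot\eta\dot\zeta=\dot\eta\,(F'*\sigma)=\frac d{dt}\big(\eta\,(F'*\sigma)\big)-\eta\,(F''*\sigma).$$

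This proves (9). By (5), $\dot V=\tilde x^\top\dot x+\sum(\tilde\eta e-k_pe^2)$. The last inequality in (10) is convexity of $L(\cdot,\eta)$. ∎

**Theorem 4.1 (Global convergence).** *Under Assumption 2.1, the closed loop converges for all gains in each of the following cases:*

*(a) every inequality has a tuning in the window;*

*(b) all inequality controllers have property $(\mathrm P_c)$ for the same $c>0$.*

*Proof.* We first show that $x$ and $\eta$ are bounded and that $\dot e\in L^2$ on the maximal interval of existence. Constants may depend on the initial state.

**Bounds in case (a).** By Lemma 3.3(i) and (9), every term of $U$ is nonnegative, $U$ is nonincreasing, and $\dot e\in L^2$. Thus $\dot x$, $e$, $k_d\dot e$ and $\eta-\theta$ are bounded. So is each product

$$0\le\mu\zeta=\mu\,(F*\sigma)\le-T_i\,\mu\,(F'*\sigma).$$

Since $\zeta\ge0$, the residuals $g_j\le e_j$ are bounded above. The residual $h$ is bounded as well.

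Take $\bar x$ strictly feasible and $\bar\eta=0$. By (10), for some $C$ and $\varepsilon>0$,

$$\dot V\le f(\bar x)+\mu^\top g(\bar x)-f(x)+\eta^\top\zeta\le C-f(x)-\varepsilon\|\mu\|_1 .$$

By the boundedness property in Section 2, $(x,\mu)$ lies in a fixed bounded set whenever $\dot V\ge0$. At such times $A^\top\lambda=-\dot x-\nabla f-J_g^\top\mu$ is bounded. Since $\lambda-\nu(0)\in\operatorname{range}A$, so are $\lambda$, $\theta$ and $V$. Thus $V$ decreases whenever it exceeds a fixed level, and $x$ and $\eta$ are bounded.

**Bounds in case (b).** Take $(\bar x,\bar\eta)\in\mathcal K$. By (2) and (10),

$$\tilde x^\top\dot x\le-\tilde\eta^\top(e-\zeta),\qquad\dot V\le\tilde\eta^\top\zeta. \tag{12}$$

Let $W=U+c^2V+c^2\int_0^t\bar\eta^\top\zeta$. Since $\eta\zeta=\eta\,(F*\sigma)$ in each channel,

$$\dot W\le-\sum\Big(k_p\dot e^2+\eta\,\big((F''-c^2F)*\sigma\big)\Big)\le-\sum k_p\dot e^2.$$

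Complete the square in $\|\dot x\|^2+c^2\|\tilde x\|^2$, apply the first inequality in (12), and substitute $\tilde\eta e=(k_d\dot e+k_pe+\tilde\theta)e$. This yields

$$\begin{aligned}W\ge{}&\frac12\|\dot x+c\tilde x\|^2+\sum\Big(\frac{k_d}2(\dot e+ce)^2+ck_pe^2+\frac{(k_ie+c\tilde\theta)^2}{2k_i}\Big)\\&+\sum\Big(-\eta\,\big((F'+cF)*\sigma\big)+c\bar\eta\Big(\zeta+c\int_0^t\zeta\Big)\Big).\end{aligned}$$

Every term is nonnegative by $(\mathrm P_c)$. Hence $\dot e\in L^2$, and $\dot x+c\tilde x$, $e$, $k_d\dot e$ and $\theta$ are bounded. It follows that $x$ and $\eta$ are bounded.

**The limit set.** In both cases (3) now bounds $\dot x$ and $\nu$. The equation

$$\dot\xi=-b\xi+k_ig+b(\mu-k_pg-k_d\dot g) \tag{13}$$

bounds $\xi$. So the solution is global and bounded.

Each $\omega$-limit point lies on a bounded solution $z_\infty$, defined on $\mathbb R$, that is a locally uniform limit of time shifts of $z$. By (5), $\ddot\eta=(k_d\partial_t^2+k_p\partial_t+k_i)\dot e$ in distributions. The shifts of $\dot e$ tend to zero in $L^2_{\rm loc}$. Thus $\eta_\infty$ is affine in time and bounded, hence constant.

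By (11), $\|\dot x_\infty\|^2$ is nonincreasing. It is also integrable on $\mathbb R$, since it equals $-\frac d{dt}L(x_\infty,\eta_\infty)$. It therefore vanishes. Then $\nu_\infty$ is constant by (3), and $\xi_\infty$ is constant by (13) and boundedness on $\mathbb R$. Every $\omega$-limit point is thus an equilibrium, and Lemma 3.1 applies. ∎

**Remark 1 (Role of the assumptions).** Case (b) needs only $\mathcal K\ne\emptyset$ in place of strict feasibility and bounded minimizers. By the proof of Lemma 3.3, a tuning in the window with $T_t>T_-$ has $(\mathrm P_c)$ for all small $c>0$. Those two hypotheses are therefore needed only when some constraint has $T_t=T_-$.

## 5 Exactness of the Window

Say that a family of controllers *cycles* if there is a program, with controllers from the family assigned to its constraints, such that:

- $f$ is strongly convex with globally Lipschitz gradient;
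- each coordinate carries at most one constraint, of the form $\beta_jx_j\le0$ or $\beta_jx_j=0$ with $\beta_j>0$;
- a solution with $\nu(0)=0$ and $\xi(0)=0$ tends to a periodic solution along which $x$ is not constant.

Such a program satisfies Assumption 2.1 and has a unique KKT point, so the closed loop does not converge.

### 5.1 Correlations of periodic signals

Fix a period $P$, put $\omega=2\pi/P$, and fix a family of controllers. A *block* is a pair $(x,v)$ of smooth $P$-periodic scalar functions of one of two kinds:

- $v=-\dot x$, representing an unconstrained coordinate;
- $v=-\dot x-\beta\eta$, where $\beta>0$ and some controller in the family has a periodic solution with input $\beta x$ and output $\eta$.

In either case, $v$ is the value that the corresponding partial derivative of $f$ must take for $x$ to solve (3).

The *correlation* of a block is $\Phi(\tau)=\langle v(\cdot)\,x(\cdot+\tau)\rangle$. Let $\mathcal C$ consist of finite sums of correlations and constants. Blocks are preserved by time shifts and positive scaling, so $\mathcal C$ is a convex cone. Let $\overline{\mathcal C}$ be its closure in $C^2$.

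Call a periodic $C^2$ function $\Phi$ *peaked* if $\Phi''(0)<0$ and $\Phi(\tau)<\Phi(0)$ for $\tau\notin P\mathbb Z$. Equivalently, $\Phi(0)-\Phi(\tau)\ge\kappa\tau^2$ on $[-P/2,P/2]$ for some $\kappa>0$.

**Lemma 5.1 (From a peak to a cycle).**

*(i) If $\overline{\mathcal C}$ contains a peaked function and two functions whose slopes at $0$ have opposite signs, then $\mathcal C$ contains a peaked function.*

*(ii) If $\mathcal C$ contains a peaked function and all controllers have $k_p,k_i>0$, then the family cycles.*

*Proof.* In (i), $\mathcal C$ itself contains functions with slopes of both signs. Approximate the peaked function by an element of $\mathcal C$, and add a small nonnegative multiple of one of these functions to cancel the slope at $0$. A function with zero slope at $0$ that is sufficiently $C^2$-close to a peaked function is peaked. Part (ii) is proved in Appendix A. ∎

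**Lemma 5.2 (Available correlations).** *Let $\Omega$ be a positive integer multiple of $\omega$. The cone $\overline{\mathcal C}$ contains:*

*(i) $-\sin\Omega\tau$;*

*(ii) $-k_p\cos\Omega\tau+(k_i/\Omega-k_d\Omega)\sin\Omega\tau$, for each controller in the family;*

*(iii) $F\circledast w$, for each inequality controller in the family with $T_d>0$ and each smooth periodic $w\ge0$ with $w(0)=0$.*

*Proof.* For (i), use the unconstrained block $x=\cos\Omega t$.

If $(y,\eta)$ is a smooth periodic input–output pair of a controller, take $x=y/\beta$ and let $\beta\to\infty$. This shows that

$$R(\tau)=-\langle\eta(\cdot)\,y(\cdot+\tau)\rangle\in\overline{\mathcal C}.$$

For (ii), take $y=\cos\Omega t$ and $\eta=\eta_0+k_p\cos\Omega t+(k_i/\Omega-k_d\Omega)\sin\Omega t$, with $\eta_0$ large enough to avoid saturation.

For (iii), choose any smooth periodic $\mu,\sigma\ge0$ with $\mu\sigma=0$. Let $y$ be the periodic solution of

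$$k_d\ddot y+k_p\dot y+k_iy=\dot\mu-\dot\sigma-b\sigma .$$

Then $u=\mu-\sigma$ and $\xi=u-k_py-k_d\dot y$ solve (4) with input $y$. Moreover, $y=e-F\circledast\sigma$, where $e$ depends linearly on $\mu$ alone. Replace $(\mu,\sigma)$ by $(\varepsilon\mu,\sigma/\varepsilon)$ and let $\varepsilon\to0$. We obtain

$$F\circledast w_0\in\overline{\mathcal C},\qquad w_0(\tau)=\langle\mu(\cdot)\,\sigma(\cdot+\tau)\rangle.$$

If $w$ vanishes near $0$, take $\sigma=w$ and let $\mu$ have mean one and concentrate at $0$. Then $w_0\to w$ in $C^1$. A general $w$ is a $C^1$ limit of nonnegative functions vanishing near $0$, because $w(0)=w'(0)=0$. Finally, $w\mapsto F\circledast w$ is continuous from $C^1$ to $C^2$. ∎

### 5.2 Separate time scales

**Theorem 5.1 (Classification of universal tunings).** *Every tuning with $T_d=0$ is universal. A tuning $T$ with $T_d>0$ is universal if and only if it is in the window. If it is not, then for each fixed gain $k$, the inequality controllers with tunings $\{\ell T:\ell>0\}$ cycle, without any equality constraints.*

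*Proof.* Tunings in the window are universal by Theorem 4.1(a). If $T_d=0$ and $T_t>T_i$, use Lemma 3.3(ii) and Theorem 4.1(b) with $c=\max_j1/(\ell_jT_i)$.

Now let $T_d>0$ and let $T$ be outside the window. Normalize $F$ as in (6). By Lemma 3.3(i), $F''(r_0)<0$ for some $r_0>0$. Choose $P>r_0$ so large that $\sum_{j\ge0}F''(r_0+jP)<0$.

**The nominal controller supplies negative curvature.** Let $w\ge0$ be a sufficiently narrow periodic bump at $-r_0$. Then $R=F\circledast w\in\overline{\mathcal C}$, and

$$R''(0)=\int_0^\infty F''(r)w(-r)\,dr<0.$$

Scale $w$ so that $R''(0)=-\omega^2$.

**Unsaturated controllers supply both slopes.** The tuning $\ell T$ has gains $(k,\ k/(\ell T_i),\ k\ell T_d)$. Normalize the function in Lemma 5.2(ii) and let $\ell\to0$ or $\ell\to\infty$. This gives $\pm\sin\omega\tau\in\overline{\mathcal C}$.

**Slow controllers supply every function with zero curvature at $0$.** The kernel of $\ell T$ is a positive multiple of $F(\cdot/\ell)$. Let $\Psi$ be smooth and periodic with $\Psi'\ge\Psi'(0)$, and put $w=\Psi'-\Psi'(0)$. By Lemma 5.2(iii), $F(\cdot/\ell)\circledast w\in\overline{\mathcal C}$.

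At each frequency $\Omega\ne0$, the Fourier coefficient of this function is that of $\Psi$ multiplied by $s\hat F(s)$, with $s=\mathrm i\ell\Omega$. This factor is bounded on the imaginary axis and tends to $1$ at infinity. Letting $\ell\to\infty$ and adjusting constants gives $\Psi\in\overline{\mathcal C}$.

If we only assume $\Psi''(0)=0$, the argument applies to $\Psi-M\sin\omega\tau$ for large $M$, because

$$\Psi'(\tau)-\Psi'(0)+M\omega(1-\cos\omega\tau)\ge0 .$$

Adding back $M\sin\omega\tau$ shows that $\overline{\mathcal C}$ contains every smooth periodic $\Psi$ with $\Psi''(0)=0$.

**Conclusion.** Take $\Psi=\cos\omega\tau-R$. Then the peaked function $\cos\omega\tau=R+\Psi$ lies in $\overline{\mathcal C}$, and Lemma 5.1 applies. ∎

### 5.3 One shared tuning

In [1], all inequalities use the same parameters. The preceding construction is then unavailable, and only one of the two bounds on $T_t$ survives.

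**Theorem 5.2 (Threshold for a shared tuning).** *Let all inequalities have the same tuning, with $T_d>0$.*

*(i) If $T_i\ge4T_d$, the closed loop converges for all programs satisfying Assumption 2.1 and all gains if and only if*

$$\frac1{T_t}+\frac1{T_i}\le\frac1{T_d}. \tag{14}$$

*(ii) Suppose (14) fails, whether or not $T_i\ge4T_d$, and fix any gain $k$. For all small $\varepsilon>0$, this inequality controller and the equality controller $(k_p^{\rm eq},k_i^{\rm eq},k_d^{\rm eq})=(\varepsilon,1,0)$ form a family that cycles. If $T_t<T_d$, the inequality controller cycles on its own.*

*Proof.* For $T_i\ge4T_d$, condition (14) says $T_t\ge T_-$. Its sufficiency follows from Theorem 4.1(a) if $T_t\le T_+$, and from Lemma 3.3(ii) and Theorem 4.1(b) otherwise. Its necessity follows from (ii), which we now prove.

Normalize $F$ as in (6), and extend it by zero to $r<0$. On $[0,\infty)$, the function $E=(F')^2+qF^2$ is strictly decreasing, since $E'=-2p(F')^2$ and the zeros of $F'$ are isolated.

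**Smoothing and periodizing.** Let $S$ be bounded and exponentially decaying on $\mathbb R$, and smooth near $0$. Suppose that $S''(0)<0$ and that $\sup_{|\tau|\ge\gamma}S<S(0)$ for every $\gamma>0$. Let $S_\delta$ be its mollification by an even smooth probability density $\phi_\delta$ supported in $[-\delta,\delta]$.

Fix a small $\gamma$. For small $\delta$, we have $S_\delta''<0$ on $[-\gamma,\gamma]$ and $\sup_{|\tau|\ge\gamma}S_\delta<S_\delta(0)$. For large $P$, exponential decay ensures that both properties persist on $[-P/2,P/2]$ for

$$S^{\rm per}=\sum_{j\in\mathbb Z}S_\delta(\cdot+jP).$$

Hence $S^{\rm per}(\cdot+\tau_1)$ is peaked for some $|\tau_1|<\gamma$. If $S$ is even, then $\tau_1=0$.

For $r_0>\gamma+\delta$, apply the same smoothing and periodization to $F(r_0+\cdot)$, and call the result $R$. Then $R=F\circledast w$, where $w$ is the periodization of $\phi_\delta(\cdot+r_0)$. For large $P$, $w$ vanishes on $[-\gamma,\gamma]$. By Lemma 5.2(iii),

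$$R(\cdot+\tau)\in\overline{\mathcal C}\qquad\text{for }|\tau|<\gamma. \tag{15}$$

**The case $T_t<T_d$.** Here $F'(0)>0$, so $F$ attains its maximum at some $r_0>0$. The maximizer is unique because $E$ is strictly decreasing, and $F''(r_0)=-qF(r_0)<0$. The preceding step applies to $S=F(r_0+\cdot)$, so $R(\cdot+\tau_1)$ is peaked. Slightly smaller and larger shifts have slopes of opposite signs at $0$. Now use (15) and Lemma 5.1.

**The case $T_t\ge T_d$.** Here $b\le p$, and $F''(0)<0$ by (7). Thus $(p-b)^2\le p(p-b)<q$. It follows that $qF^2\le E(0)<2q$, so $|F|<\sqrt2$.

Choose $r_0>0$ such that $F''<0$ and $F>3/4$ on $[0,2r_0]$, and put

$$S(\tau)=F(r_0+\tau)+F(r_0-\tau).$$

This function is even, and $S''<0$ on $(-r_0,r_0)$. For $|\tau|>r_0$, one summand vanishes, so $S(\tau)<\sqrt2<3/2<S(0)$. Hence $S^{\rm per}(\tau)=R(\tau)+R(-\tau)$ is peaked.

Temporarily give the equality controller the gains $(0,1,0)$. By Lemma 5.2(i)–(ii), $\overline{\mathcal C}$ contains $\pm\sin\Omega\tau$ for every harmonic $\Omega$, and hence every smooth odd periodic function. Since $S^{\rm per}-2R$ is odd, $S^{\rm per}\in\overline{\mathcal C}$. Lemma 5.1(i) gives a peaked $\Phi\in\mathcal C$.

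Now raise $k_p^{\rm eq}$ to $\varepsilon$, keeping the signal $x$ of each equality block. Its signal $v$ changes by $-\varepsilon\beta^2x$. So $\Phi$ changes by $\varepsilon$ times a fixed smooth even function, and remains peaked for small $\varepsilon$. Lemma 5.1(ii) applies. ∎

## 6 Examples

### Classical tracking times

Let $T_i\ge4T_d>0$, and let $a_1,a_2$ be as in Lemma 3.3. Then $1/T_-=p-q/p=a_2+a_1^2/p$, and therefore

$$T_d<T_-<\frac1{a_2}\le\sqrt{T_iT_d}\le\frac1{a_1}=T_+<T_i .$$

Theorems 5.1 and 5.2 give the following outcomes.

| Tracking time | One shared tuning | Separate time scales |
|---|---|---|
| $T_t\le T_d$ | can cycle | can cycle |
| $T_t=\sqrt{T_iT_d}$ | always converges | always converges |
| $T_t\ge T_i$ | always converges | can cycle |

In particular, the choice $T_t=T_i$ of [1] ceases to be universal as soon as $T_d>0$. By contrast, series-form controllers, whose tracking rate $b$ equals $a_1$ or $a_2$, lie in the window.

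### The Ziegler–Nichols ratio

The rule of [19] sets $T_i=4T_d$. With $T_d=1/2$, the normalized kernel satisfies

$$F(r)=\big(1+(b-1)r\big)e^{-r},\qquad F''(r)=\big(3-2b+(b-1)r\big)e^{-r}.$$

The window is $\frac43T_d\le T_t\le2T_d$, and its upper endpoint is exactly $\sqrt{T_iT_d}$. For any smaller ratio $T_i/T_d$, no tracking time is universal.

## 7 Discussion and Conclusion

For PI control of inequality multipliers, every tracking time is universal. With derivative action, universality is equivalent to convexity of the slack kernel. Outside the window, convergence already fails on smooth, strongly convex problems with independent affine inequalities, a class on which the PI flow is globally contracting [1, Section 5.2].

The counterexamples are finite-dimensional, but we have neither bounded their dimension nor shown that their cycles attract an open set of initial states. For a shared tuning with $T_i<4T_d$, we prove only the necessity of (14). For a shared tuning without equality constraints, the range $T_d\le T_t<T_-$ remains undecided.

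## Appendix A: Construction of the Cost Function

We prove Lemma 5.1(ii). For a vector-valued curve $(x,v)$ and times $t,t'$, write $\Delta x=x(t')-x(t)$ and $\Delta v=v(t')-v(t)$, and put

$$B(t,t')=\int_t^{t'}v^\top\dot x\,dr-v(t)^\top\Delta x,\qquad D(t,t')=\|\Delta x\|^2+\|\Delta v\|^2 .$$

Both quantities are additive over coordinates. We build a curve such that, for some $\kappa>0$,

$$B(t,t')\ge\kappa D(t,t')\qquad\text{for all }t,t'\ge0, \tag{16}$$

and then find $f$ with $\nabla f(x(t))=v(t)$.

**Stacking time shifts.** Let $(x^0,v^0)$ collect the finitely many blocks whose correlations sum, up to a constant, to the peaked function $\Phi$. Put

$$x(t)=N^{-1/2}\big(x^0(t+jP/N)\big)_{j=0}^{N-1},$$

and define $v$ likewise. Every coordinate is again a block. Since $\langle v^\top\dot x\rangle=\Phi'(0)=0$, the function $\tau\mapsto B(t,t+\tau)$ is periodic. It vanishes at $0$ together with its first derivative, and

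$$\partial_\tau^2B(t,t+\tau)=(v^\top\dot x)'(t+\tau)-v(t)^\top\ddot x(t+\tau).$$

The two terms on the right are Riemann sums. As $N\to\infty$, they converge uniformly in $(t,\tau)$ to $0$ and $\Phi''(\tau)$, respectively. Hence

$$B(t,t+\tau)\ge\Phi(0)-\Phi(\tau)-o(1)\tau^2\qquad\text{for }|\tau|\le P/2.$$

Fix $N$ large. Since $\Phi$ is peaked and $D(t,t+\tau)=O(\tau^2)$, periodicity gives (16).

**Starting the integrators at zero.** In each constrained coordinate, keep the signals $u$, $\sigma$ and $\eta$ fixed. For an equality, read $u=\lambda$, $\sigma=0$ and $\xi=\nu$. With $y=\beta x$, the remaining controller equations are

$$k_d\dot y+k_py+\xi=u,\qquad\dot\xi=k_iy+b\sigma.$$

They are linear in $(y,\xi)$, with Hurwitz characteristic polynomial $k_ds^2+k_ps+k_i$. Add a homogeneous solution so that $\xi(0)=0$, and redefine $x=y/\beta$ and $v=-\dot x-\beta\eta$.

This changes $x$, $v$ and their derivatives by $O(e^{-\alpha t})$ for some $\alpha>0$. Consequently, $B$ and $D$ change by at most a constant times

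$$\varrho(t,t')=e^{-\alpha\min(t,t')}\min(|t-t'|,1)^2 .$$

For $B$, this follows from its definition when $|t-t'|\ge1$, and from the identity $B=\int_t^{t'}(v(r)-v(t))^\top\dot x(r)\,dr$ otherwise. Thus $B-\kappa D\ge-C\varrho$.

Append one unconstrained coordinate $x_*=Me^{-\alpha t/2}$, with $v_*=-\dot x_*=\alpha x_*/2$. It adds $\frac\alpha4(\Delta x_*)^2$ to $B$ and $(1+\frac{\alpha^2}4)(\Delta x_*)^2$ to $D$. Also,

$$(\Delta x_*)^2\ge M^2(1-e^{-\alpha/2})^2\varrho.$$

Decrease $\kappa$ until $\kappa(1+\alpha^2/4)\le\alpha/8$, and then take $M$ large. The extended curve satisfies (16).

**Interpolation.** This step is the argument of [17], applied to a curve. The functions $x$, $v$ and $\int_0^tv^\top\dot x$ are bounded. For $\varepsilon>0$, put

$$\check v=v-\varepsilon x,\qquad\check x=x-\varepsilon\check v,\qquad\varphi(t)=\int_0^tv^\top\dot x\,dr-\frac\varepsilon2\|x(t)\|^2-\frac\varepsilon2\|\check v(t)\|^2 .$$

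For small $\varepsilon$, expanding the squares and using (16) gives

$$\varphi(t')-\varphi(t)-\check v(t)^\top\Delta\check x=B-\frac\varepsilon2\|\Delta x\|^2-\frac\varepsilon2\|\Delta\check v\|^2\ge0 .$$

Hence the finite convex function

$$f_0(z)=\sup_{t\ge0}\big\{\varphi(t)+\check v(t)^\top(z-\check x(t))\big\}$$

has subgradient $\check v(t)$ at $\check x(t)$. Its Moreau envelope

$$f_1(z)=\min_{z'}\Big\{f_0(z')+\frac1{2\varepsilon}\|z-z'\|^2\Big\}$$

is convex, has a $1/\varepsilon$-Lipschitz gradient, and satisfies $\nabla f_1(x(t))=\check v(t)$.

The cost $f=f_1+\frac\varepsilon2\|\cdot\|^2$ is therefore strongly convex with Lipschitz gradient, and $\nabla f(x(t))=v(t)$. Give each coordinate the constraint and controller of its block. The curve then solves (3)–(4) with zero initial integrator states. It tends to the periodic curve of the first step, extended by $x_*=0$, which is also a solution by continuity of $\nabla f$. Along that solution $x$ is not constant, because $\Phi$ is not constant. ∎
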